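\documentclass[11pt,reqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\la}{\lambda}
\newcommand{\del}{\delta}
\newcommand{\gam}{\gamma}
\newcommand{\kap}{\kappa}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\sqrtn}{\sqrt{n}}

\begin{document}

\title{Optimal Dividend Problem:\\ A Short Proof of the Rate of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cohen and Young \cite{CY2021} proved that the value function of the optimal dividend problem in the scaled Cram\'er--Lundberg model is uniformly within $\mO(n^{-1/2})$ of its diffusion approximation, provided the excess of a claim over a level has an exponential moment that is bounded in the level. We give a short proof of this theorem, with explicit constants, that uses neither dynamic programming nor a comparison principle. We continue the diffusion's value function below zero by a parabola and apply the chain rule along the controlled surplus. The same argument shows that the diffusion's optimal barrier is $\mO(n^{-1/2})$-optimal. With one further lemma, both conclusions hold whenever the claims have a finite third moment, and uniform convergence holds whenever they have a finite variance.

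\medskip

{\bf Keywords}: Optimal dividends, Cram\'er--Lundberg model, diffusion approximation, deficit at ruin, heavy-tailed claims.

\medskip

{\bf AMS 2020 Subject Classification:} 91G05, 93E20, 60G51.
\end{abstract}

\section{Introduction}

The optimal dividend problem has a closed-form solution when the surplus is a Brownian motion with drift. In the Cram\'er--Lundberg (CL) model, the optimal strategy might have several bands, so one would like to know how much is lost by solving the Brownian problem instead. B\"auerle \cite{B2004} proves that, for bounded dividend rates, the value function $V_n$ of the $n$-scaled CL model converges to the value function $V_D$ of the diffusion. Cohen and Young \cite{CY2021} allow singular dividends and obtain a rate. Their main result, Theorem 3.1, states that
\begin{equation}\label{eq:main}
\sup_{x \ge 0} \big| V_n(x) - V_D(x) \big| \le \frac{C'}{\sqrtn}
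\end{equation}
for large $n$, provided the claim size $Y$ satisfies, for some $\eps > 0$,
\begin{equation}\label{eq:CY}
\E\big(e^{\eps Y}\big) < \infty \qquad \text{and} \qquad \sup_{d \ge 0} \E\big( e^{\eps(Y-d)} \,\big|\, Y > d \big) < \infty.
\end{equation}
Their Theorems 3.2 and 3.3 add that the optimal barrier $b_D$ of the diffusion is then $\mO(n^{-1/2})$-optimal in the scaled model. In this paper, we obtain all three results from one short argument; see Theorem \ref{thm:main}.

The proof in \cite{CY2021} is the only earlier proof of \eqref{eq:main} that we know, so we compare ours with it. That proof adapts a method developed for ruin probabilities in \cite{CY2020}. It relies on the fact that $V_n$ solves an integro-differential variational inequality (Schmidli \cite{S2008}), and on a comparison principle and a verification theorem for viscosity solutions (Azcue and Muler \cite{AM2005}). It builds sub- and supersolutions by expanding the exponentials in $V_D$ term by term, with a separate calculation above the barrier. The results on $b_D$ further require an existence theorem for an integro-differential equation and a second comparison principle.

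We cite none of these results and never use an equation for $V_n$. Instead, we continue $V_D$ to the negative half-line by its second-order Taylor polynomial at $0$. The second derivative of the resulting function $W$ is monotone and Lipschitz on all of $\R$. Therefore, a single Taylor formula compares the generators of the two models, for every surplus and every claim size. The chain rule then shows that no strategy earns more than $V_D$ plus the expected discounted value of $|W|$ at ruin, and that the barrier $b_D$ earns at least $V_D$ minus the Taylor remainder. Under \eqref{eq:CY}, both errors are of order $n^{-1/2}$.

Because $W$ grows only quadratically, exponential moments play no essential role. Remark 3.2 of \cite{CY2021} leaves open the rate of convergence for claims such as the lognormal and the Pareto. Theorem \ref{thm:heavy} gives an error bound for every claim distribution with finite variance, and the bound is $\mO(n^{-1/2})$ if $\E(Y^3) < \infty$. The proof of Theorem \ref{thm:main} does not depend on this extension.

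Several of our ingredients come from earlier work. Lemma \ref{lem:ver}, which we prove in full, is the classical verification argument, with a penalty at ruin as in Avram, Palmowski, and Pistorius \cite{APP2015}. Bounding an optimality gap by the Taylor remainder of a limiting value function is the approach of Braverman, Gurvich, and Huang \cite{BGH2020} for controlled Markov chains, and of Abeille, Bouchard, and Croissant \cite{ABC2023} for jump processes on the line without ruin or singular controls. The favorable signs that we exploit are already visible in the expansions of \cite{CY2021}, in which $V_D$ is continued by its exponential formula. Our contribution is the quadratic continuation, the resulting reduction of the problem to the deficit at ruin, and a bound on that deficit that holds for all strategies.

Section \ref{sec:model} describes the CL model and proves the verification inequality. Section \ref{sec:asymp} introduces the scaling and the function $W$, proves \eqref{eq:main} together with the near-optimality of $b_D$, and then treats heavy-tailed claims.

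\section{Classical risk model and a verification inequality}\label{sec:model}

\subsection{Surplus process and dividend strategies}

Claims arrive at the jump times $T_1 < T_2 < \cdots$ of a Poisson process $N$ with rate $\la > 0$. Their sizes $Y_1, Y_2, \dots$ are independent copies of a positive random variable $Y$ and are independent of $N$. Throughout, we assume $\E(Y^2) < \infty$. The premium rate is $c = (1+\theta)\la \E Y$, with $\theta > 0$. Starting from $x \ge 0$, the surplus before and after dividends is, respectively,
\[
U_t = x + ct - \sum_{i=1}^{N_t} Y_i \qquad \text{and} \qquad X_t = U_t - D_t,
\]
with $D_{0-} = 0$ and $X_{0-} = x$. We call the cumulative dividend process $D$ {\it admissible} if it is non-decreasing, right-continuous, and predictable for the natural filtration $\{\mathcal{F}_t\}$ of $U$, and if $X_t \ge 0$ whenever $\Delta D_t > 0$.\footnote{The last requirement is the customary one that a lump sum cannot exceed the available surplus. It is implicit in \cite{CY2021}; without it, the insurer could pay an arbitrarily large dividend at time $0$.} Let $\tau = \inf\{t \ge 0 : X_t < 0\}$ be the time of ruin. For a discount rate $\del > 0$, the payoff and the value function are
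\[
J(x; D) = \E \int_{[0,\tau]} e^{-\del t} \, dD_t \qquad \text{and} \qquad V(x) = \sup_{D \text{ admissible}} J(x; D).
\]
The {\it barrier strategy} at level $b \ge 0$ is $D_t = \sup_{s \le t} (U_s - b)^+$. Because $U$ has no upward jumps, this process is continuous after its initial payment, and it is admissible. It keeps $X_t \le b$ and pays only when $X_t = b$.

\subsection{A verification inequality}

Given $x$ and an admissible $D$, define the discounted occupation measure
\[
\nu(B) = \E \int_0^\tau e^{-\del t} \, \one_{\{X_t \in B\}} \, dt .
\]
It is carried by $[0, \infty)$, and its mass is at most $1/\del$.

The compensation formula for marked Poisson processes \cite[Chapter VIII]{B1981} states that $\E \sum_i H_{T_i}(Y_i) = \la \, \E \int_0^\infty \! \int H_t(y) \, \Prob(Y \in dy) \, dt$ for every non-negative predictable $H$. Take $H_t(y) = \one_{\{t \le \tau\}} e^{-\del t} h(X_{t-}, y)$ for a Borel function $h \ge 0$. Since $X_{t-} = X_t$ for all but countably many $t$, we obtain
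\begin{equation}\label{eq:comp}
\E \sum_{T_i \le \tau} e^{-\del T_i} \, h(X_{T_i-}, Y_i) = \la \int \E \, h(z, Y) \, \nu(dz).
\end{equation}
Up to time $\tau$, at most one claim exceeds the surplus that it finds. Thus, the choice $h(z,y) = \one_{\{y > z\}}$ gives
\begin{equation}\label{eq:once}
\la \int \Prob(Y > z) \, \nu(dz) \le 1.
\end{equation}
For a function $w$ defined on the whole real line, write
\[
Lw(z) = c \, w'(z) + \la \, \E\big[ w(z - Y) - w(z) \big] - \del w(z).
\]

\begin{lemma}\label{lem:ver}
Let $w \in \mC^1(\R)$ be concave, with $w(0) = 0$, $w' \ge 1$, and $\E|w(-Y)| < \infty$. Then, for all $x \ge 0$ and all admissible $D$,
\begin{equation}\label{eq:ver}
J(x; D) \le w(x) + \int Lw \, d\nu + R, \qquad \text{in which} \quad R = \la \int \E\big[ \, |w(z - Y)| \, ; \, Y > z \big] \, \nu(dz).
\end{equation}
Equality holds if $D$ is the barrier strategy at a level $b$ with $w'(b) = 1$.
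\end{lemma}

\begin{proof}
The paths of $X$ have finite variation on bounded intervals. For finite $s \le \tau$, the chain rule for such paths gives
\begin{align*}
e^{-\del s} w(X_s) = w(x) &+ \int_0^s e^{-\del t} \big( c w' - \del w \big)(X_t) \, dt + \sum_{T_i \le s} e^{-\del T_i} \big[ w(X_{T_i-} - Y_i) - w(X_{T_i-}) \big] \\
&- \int_{[0,s]} e^{-\del t} g_t \, dD_t,
\end{align*}
in which $g_t = \int_0^1 w'(X_t + u \Delta D_t) \, du$ accounts for both continuous and lump-sum payments. We always have $g_t \ge 1$. Under the barrier strategy in the statement, $g_t = 1$ whenever dividends are paid.

Set $s = \tau$ if $\tau < \infty$, let $s \to \infty$ otherwise, and take expectations. To justify this step, note that $X_t \le x + ct$ and that, by concavity, for $z, y \ge 0$,
\[
1 \le w'(z) \le w'(0), \qquad 0 \le w(z) \le w'(0) z, \qquad 0 \le w(z) - w(z-y) \le |w(-y)|.
\]
Hence, the $dt$-integral is bounded, the sum is integrable by \eqref{eq:comp}, and their expectations add up to $\int Lw \, d\nu$. The left side tends to $0$ on $\{\tau = \infty\}$. On $\{\tau < \infty\}$, either $X_\tau = 0$, or $\tau$ is a claim time $T_i$ and $X_\tau = X_{T_i-} - Y_i < 0$. So, by \eqref{eq:comp} with $h(z,y) = |w(z-y)| \one_{\{y > z\}}$, the left side has expectation $-R$. It follows that $\E \int_{[0,\tau]} e^{-\del t} g_t \, dD_t = w(x) + \int Lw \, d\nu + R$, which proves both assertions.
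\end{proof}

\section{Asymptotic analysis}\label{sec:asymp}

\subsection{Scaled model and a continuation of $V_D$}\label{sec:scale}

Let $\mu = \theta \la \E Y$ and $\sigma^2 = \la \E(Y^2)$. For $n > 0$, the scaled model has claim rate $\la_n = n\la$, generic claim size $Y^{(n)} = Y/\sqrtn$, and premium rate $c_n = (\sqrtn + \theta) \la \E Y$, so that
\begin{equation}\label{eq:match}
c_n - \la_n \E Y^{(n)} = \mu \qquad \text{and} \qquad \la_n \E\big[ (Y^{(n)})^2 \big] = \sigma^2.
\end{equation}
From now on, $U$, $X$, $\tau$, and $\nu$ refer to this model, and we write $J_n$, $V_n$, and $L_n$ for its payoff, value function, and operator.

The approximating diffusion is a Brownian motion with drift $\mu$ and variance $\sigma^2$, and its operator is
\[
L_D w = \tfrac12 \sigma^2 w'' + \mu w' - \del w.
\]
Let $\gam_1$ and $-\gam_2$ be the roots of $\frac12 \sigma^2 \gam^2 + \mu \gam = \del$, with $0 < \gam_1 < \gam_2$. The optimal barrier and the value function of the diffusion are (see Gerber and Shiu \cite{GS2004})
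\begin{equation}\label{eq:VD}
b_D = \frac{2 \ln(\gam_2/\gam_1)}{\gam_1 + \gam_2}, \qquad
V_D(x) =
\begin{cases}
\big( e^{\gam_1 x} - e^{-\gam_2 x} \big)/C, & 0 \le x \le b_D, \\
V_D(b_D) + x - b_D, & x > b_D,
\end{cases}
\end{equation}
in which $C = \gam_1 e^{\gam_1 b_D} + \gam_2 e^{-\gam_2 b_D}$. We use only this formula, not its optimality. It gives $V_D(0) = 0$, $V_D'(b_D) = 1$, $V_D''(b_D) = 0$, and
\begin{equation}\label{eq:LD}
L_D V_D(z) = -\del (z - b_D)^+, \qquad z \ge 0.
\end{equation}
The first three derivatives of $V_D$ at $0$ are $\kap_1$, $-\kap_2$, and $\kap_3$, in which
\[
\kap_1 = \frac{\gam_1 + \gam_2}{C}, \qquad \kap_2 = \frac{\gam_2^2 - \gam_1^2}{C}, \qquad \kap_3 = \frac{\gam_1^3 + \gam_2^3}{C}
\]
are positive. Define $W \in \mC^2(\R)$ by
\begin{equation}\label{eq:W}
W(z) =
\begin{cases}
\kap_1 z - \frac12 \kap_2 z^2, & z < 0, \\
V_D(z), & z \ge 0.
\end{cases}
\end{equation}

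\begin{lemma}\label{lem:W}
For every $n > 0$, the function $W$ satisfies the hypotheses of Lemma {\rm \ref{lem:ver}} in the scaled model. Moreover,
\[
L_n W \le 0 \ \text{ on } [0, \infty) \qquad \text{and} \qquad L_n W \ge -r_n \ \text{ on } [0, b_D],
\]
in which $r_n = \la \, \E \min\big( \kap_2 Y^2/2, \ \kap_3 Y^3/(6\sqrtn) \big)$.
\end{lemma}

\begin{proof}
We have $W'' = -\kap_2$ on $(-\infty, 0]$ and $W'' = 0$ on $[b_D, \infty)$. In between,
\[
W'''(z) = \big( \gam_1^3 e^{\gam_1 z} + \gam_2^3 e^{-\gam_2 z} \big)/C > 0.
\]
Thus, $W''$ increases from $-\kap_2$ to $0$, so $W$ is concave and $W' \ge W'(b_D) = 1$. Also, $\E|W(-Y^{(n)})|$ is finite because $\E(Y^2)$ is. This proves the first assertion.

On $(0, b_D)$, the inequality $\gam_1 < \gam_2$ gives $W'''' \le \gam_1^2 W'' \le 0$, so $W''' \le \kap_3$. Hence, for all $z \in \R$ and $u \ge 0$,
\[
0 \le W''(z) - W''(z - u) \le \min(\kap_2, \kap_3 u).
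\]
By \eqref{eq:match} and Taylor's formula,
\[
L_D W(z) - L_n W(z) = \la_n \, \E \int_0^{Y^{(n)}} \big( Y^{(n)} - u \big) \big[ W''(z) - W''(z-u) \big] \, du \ \in \ [0, r_n].
\]
Both bounds now follow from \eqref{eq:LD}.
\end{proof}

\subsection{$\mO(n^{-1/2})$ bounds for $V_n$ and for the barrier $b_D$}\label{sec:rate}

Let $V_{D,n}$ be the payoff of the barrier strategy at $b_D$ in the scaled model; clearly, $V_{D,n} \le V_n$. We apply Lemma \ref{lem:ver} with $w = W$ and write $R_n$ for the last term in \eqref{eq:ver}. We begin with the lower bound.

\begin{proposition}\label{prop:lower}
For all $n > 0$ and $x \ge 0$,
\[
V_{D,n}(x) \ge V_D(x) - \frac{r_n}{\del}.
\]
\end{proposition}

\begin{proof}
For the barrier $b_D$, equality holds in \eqref{eq:ver}, and $R_n \ge 0$. The measure $\nu$ has mass at most $1/\del$ and is carried by $[0, b_D]$, where $L_n W \ge -r_n$.
\end{proof}

For the upper bound, let $m_k = \sup_d \E\big( (Y-d)^k \,\big|\, Y > d \big)$, in which the supremum is over all $d \ge 0$ with $\Prob(Y > d) > 0$.

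\begin{proposition}\label{prop:upper}
Assume $m_1$ and $m_2$ are finite. Then, for all $n > 0$ and $x \ge 0$,
\[
V_n(x) \le V_D(x) + \frac{\kap_1 m_1}{\sqrtn} + \frac{\kap_2 m_2}{2n}.
\]
\end{proposition}

\begin{proof}
Because $L_n W \le 0$, every admissible $D$ satisfies $J_n(x; D) \le V_D(x) + R_n$. For $z \ge 0$ and $d = \sqrtn \, z$, the integrand of $R_n$ equals
\[
\E\bigg[ \frac{\kap_1 (Y-d)}{\sqrtn} + \frac{\kap_2 (Y-d)^2}{2n} \, ; \, Y > d \bigg] \le \bigg( \frac{\kap_1 m_1}{\sqrtn} + \frac{\kap_2 m_2}{2n} \bigg) \Prob\big( Y^{(n)} > z \big).
\]
Integrate against $\la_n \nu(dz)$, and use \eqref{eq:once}.
\end{proof}

Together, the two propositions give Theorems 3.1, 3.2, and 3.3 of \cite{CY2021}.

\begin{thm}\label{thm:main}
Assume \eqref{eq:CY}. Fix any $n_0 > 0$, and let
\[
q = \frac{\la \kap_3 \E(Y^3)}{6\del}, \qquad p = \kap_1 m_1 + \frac{\kap_2 m_2}{2\sqrt{n_0}}, \qquad C' = \max(p, q).
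\]
These constants are finite, and, for all $n \ge n_0$ and $x \ge 0$,
\begin{equation}\label{eq:chain}
V_D(x) - \frac{q}{\sqrtn} \le V_{D,n}(x) \le V_n(x) \le V_D(x) + \frac{p}{\sqrtn}.
\end{equation}
In particular,
\[
\big| V_n(x) - V_D(x) \big| \le \frac{C'}{\sqrtn}, \qquad \big| V_{D,n}(x) - V_D(x) \big| \le \frac{C'}{\sqrtn}, \qquad \big| V_n(x) - V_{D,n}(x) \big| \le \frac{p+q}{\sqrtn}.
\]
\end{thm}

\begin{proof}
Since $y^k \le k! \, \eps^{-k} e^{\eps y}$ for $y \ge 0$, condition \eqref{eq:CY} makes $\E(Y^3)$, $m_1$, and $m_2$ finite. Also, $r_n/\del \le q/\sqrtn$. Thus, \eqref{eq:chain} follows from Propositions \ref{prop:lower} and \ref{prop:upper}.
\end{proof}

\begin{remark}\label{rem:sharp}
The order in \eqref{eq:main} cannot be improved for any claim distribution. Indeed, paying out all premiums until the first claim shows that $V_n(0) \ge c_n/(n\la + \del) \sim \E Y/\sqrtn$, whereas $V_D(0) = 0$. \qed
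\end{remark}

\begin{example}
As in Example 3.1 of \cite{CY2021}, let $Y$ have density $y e^{-y}$, and let $\la = 10$, $\theta = 0.07$, and $\del = 0.10$. Then, $\kap_1 \approx 1.3434$, $\kap_2 \approx 0.06269$, $\kap_3 \approx 0.007403$, $\E(Y^3) = 24$, and
\[
m_1 = \sup_{d \ge 0} \frac{2+d}{1+d} = 2, \qquad m_2 = \sup_{d \ge 0} \frac{6+2d}{1+d} = 6.
\]
With $n_0 = 1$, we get $q \approx 2.961$ and $p \approx 2.875$. Hence, \eqref{eq:main} holds for all $n \ge 1$ with the constant $2.97$, compared with $4.651$ in \cite{CY2021}. \qed
\end{example}

\subsection{Extension to heavy-tailed claims}\label{sec:heavy}

We now drop \eqref{eq:CY} and keep only $\E(Y^2) < \infty$. Proposition \ref{prop:lower} still applies, so we need only a new bound on $R_n$. For random walks without control, bounds on the overshoot in terms of moments alone go back to Lorden \cite{L1970}. Here, the bound must hold for every strategy. A claim of size $a$ causes ruin only if it finds the surplus in $[0, a]$, and the next lemma shows that no strategy can keep the surplus there for long.

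\begin{lemma}\label{lem:occ}
There exists $A > 0$ such that, for all $n > 0$, $x \ge 0$, $a > 0$, and all admissible $D$,
\[
\nu([0, a]) \le A \Big( \min(a^2, 1) + \frac{1}{n} \Big).
\]
\end{lemma}

\begin{proof}
Let $M_s = \la s \, \E Y - \sum_{i \le N_s} Y_i$, formed from the unscaled claims. By the central limit theorem, $M_s/\sqrt{s}$ converges in law to a centered normal variable with variance $\sigma^2 > 0$. So, there exist $\eta, s_0 > 0$ such that
\[
\Prob\big( M_s < -(1+\mu)\sqrt{s} \, \big) \ge \eta, \qquad s \ge s_0.
\]

First, suppose $\sqrt{s_0/n} \le a \le 1$. The increment $U_{t+a^2} - U_t$ is independent of $\mathcal{F}_t$ and has the law of $\mu a^2 + M_{na^2}/\sqrtn$. With probability at least $\eta$, it is less than $\mu a^2 - (1+\mu) a \le -a$. Because dividends only lower the surplus, such an increment forces $X_{t+a^2} < 0$ if $X_t \le a$. Therefore,
\[
\eta \, \Prob(t \le \tau, \, X_t \le a) \le \Prob\big( t \le \tau \le t + a^2 \big).
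\]
The integral of the right side over $t \ge 0$ is at most $a^2$, so $\nu([0,a]) \le a^2/\eta$.

For general $a$, let $\bar a = \max\big(a, \sqrt{s_0/n} \, \big)$. If $\bar a \le 1$, then $\nu([0,a]) \le \bar a^2/\eta$ by the first case; otherwise, use $\nu([0,a]) \le 1/\del$. Since $\min(\bar a^2, 1) \le \min(a^2, 1) + s_0/n$, the lemma holds with $A = \max(1, s_0)/\min(\eta, \del)$.
\end{proof}

\begin{thm}\label{thm:heavy}
Assume $\E(Y^2) < \infty$, and let $\rho_n = \E\big[ Y^2 \min(1, Y/\sqrtn) \big]$. Then, there exists $K > 0$ such that, for all $n \ge 1$ and $x \ge 0$,
\[
V_D(x) - K \rho_n \le V_{D,n}(x) \le V_n(x) \le V_D(x) + K \rho_n.
\]
In particular, $V_n$ and $V_{D,n}$ converge to $V_D$ uniformly on $[0, \infty)$. If $\E(Y^{2+\alpha}) < \infty$ for some $\alpha \in (0, 1]$, then both errors are $\mO(n^{-\alpha/2})$.
\end{thm}

\begin{proof}
The lower bound follows from Proposition \ref{prop:lower} because $r_n \le \la \max(\kap_2, \kap_3) \rho_n$.

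For the upper bound, recall that $J_n(x; D) \le V_D(x) + R_n$. For $0 \le z < y$, we have
\[
|W(z - y)| \le (\kap_1 + \kap_2)(y + y^2) \qquad \text{and} \qquad (y + y^2) \min(y^2, 1) \le 2 y^2 \min(1, y).
\]
Thus, by Tonelli's theorem and Lemma \ref{lem:occ},
\[
R_n \le n \la (\kap_1 + \kap_2) \, \E\bigg[ \Big( \frac{Y}{\sqrtn} + \frac{Y^2}{n} \Big) \, \nu\Big( \Big[0, \frac{Y}{\sqrtn} \Big] \Big) \bigg]
\le \la (\kap_1 + \kap_2) A \bigg( 2\rho_n + \frac{\E Y}{\sqrtn} + \frac{\E(Y^2)}{n} \bigg).
\]
For $n \ge 1$, we have $\rho_n \ge \rho_1/\sqrtn > 0$, so the right side is at most a constant multiple of $\rho_n$. Finally, $\rho_n \to 0$ by dominated convergence, and $\min(1, y) \le y^\alpha$ gives $\rho_n \le n^{-\alpha/2} \, \E(Y^{2+\alpha})$.
\end{proof}

\begin{remark}
With $\alpha = 1$, Theorem \ref{thm:heavy} shows that \eqref{eq:main} and the $\mO(n^{-1/2})$-optimality of $b_D$ hold for all lognormal claims and for Pareto claims with tail index greater than $3$. By Remark \ref{rem:sharp}, the order in \eqref{eq:main} is exact in these cases. We do not claim that $\rho_n$ is the exact order of the error when $\E(Y^3) = \infty$. \qed
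\end{remark}

{\footnotesize
\begin{thebibliography}{99}

\bibitem{ABC2023}
M.~Abeille, B.~Bouchard, and L.~Croissant.
Diffusive limit approximation of pure-jump optimal stochastic control problems.
{\it J. Optim. Theory Appl.}, 196, 2023. arXiv:2106.12848.

\bibitem{APP2015}
F.~Avram, Z.~Palmowski, and M.~R. Pistorius.
On Gerber--Shiu functions and optimal dividend distribution for a L\'evy risk process in the presence of a penalty function.
{\it Ann. Appl. Probab.}, 25, 2015. arXiv:1110.4965.

\bibitem{AM2005}
P.~Azcue and N.~Muler.
Optimal reinsurance and dividend distribution policies in the Cram\'er--Lundberg model.
{\it Math. Finance}, 15(2):261--308, 2005.

\bibitem{B2004}
N.~B\"auerle.
Approximation of optimal reinsurance and dividend payout policies.
{\it Math. Finance}, 14(1):99--113, 2004.

\bibitem{BGH2020}
A.~Braverman, I.~Gurvich, and J.~Huang.
On the Taylor expansion of value functions.
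{\it Oper. Res.}, 68, 2020. arXiv:1804.05011.

\bibitem{B1981}
P.~Br\'emaud.
{\it Point Processes and Queues: Martingale Dynamics}.
Springer, 1981.

\bibitem{CY2020}
A.~Cohen and V.~R. Young.
Rate of convergence of the probability of ruin in the Cram\'er--Lundberg model to its diffusion approximation.
{\it Insurance Math. Econom.}, 93:333--340, 2020.

\bibitem{CY2021}
A.~Cohen and V.~R. Young.
Optimal dividend problem: asymptotic analysis.
{\it SIAM J. Financial Math.}, 12, 2021. arXiv:2007.10834.

\bibitem{GS2004}
H.~U. Gerber and E.~S.~W. Shiu.
Optimal dividends: analysis with Brownian motion.
{\it N. Am. Actuar. J.}, 8(1):1--20, 2004.

\bibitem{L1970}
G.~Lorden.
On excess over the boundary.
{\it Ann. Math. Statist.}, 41(2):520--527, 1970.

\bibitem{S2008}
H.~Schmidli.
{\it Stochastic Control in Insurance}.
Springer, 2008.

\end{thebibliography}
}

\end{document}
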